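# THE PHASE TEST IS GLOBAL: POLYNOMIAL FILTERING BEYOND NONEXPANSIVE MAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine which averaging filters stabilize the projected gradient step on monotone problems. Write the filter polynomial as $p(\lambda)=\mathbb E\lambda^J$ for a random integer $J$. At small constant stepsizes, the filtered forward–backward iteration is globally stable, with uniformly square-summable residuals, on all monotone Lipschitz variational inequalities if and only if $\operatorname{Var}J>\mathbb EJ$. For alternating descent–ascent on convex–concave problems, the condition is $\operatorname{Var}J>0$. These are the conditions given by the eigenvalues of the planar game $\min_x\max_y xy$, so nonlinearity and convex constraints add no obstruction. Every filter that passes the test attains the optimal complexity orders $O(1/\varepsilon)$ and $O(\kappa\log(1/\varepsilon))$. We give explicit stepsizes for the filter $\alpha I+(1-\alpha)T^2$ and the exact threshold $\tau\sigma\|K\|^2<4/(1-\beta^2)$ for the relaxed Arrow–Hurwicz iteration $\beta I+(1-\beta)T$, $\beta\ge\frac12$. As an application, filtered primal–dual iterations without extrapolation converge globally and linearly for optimal transport, with no nondegeneracy assumption.

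## 1 INTRODUCTION

A gradient step followed by a projection is the simplest update for a variational inequality or a saddle-point problem. Its alternating version is the Arrow–Hurwicz method, that is, the primal–dual hybrid gradient (PDHG) method without extrapolation. Neither map $T$ is reliable: on $\min_x\max_y xy$ the first spirals outward and the second circles forever.

Both failures are rotations, and averaging points of different phase damps a rotation. Anonymous (2027) studies this effect for phase-aware polynomial filtering (PAPF), $\mathsf S_\alpha=\alpha I+(1-\alpha)T^2$. When $T$ is firmly nonexpansive (FNE), PAPF converges globally, but its asymptotic speedup stays below $3/2$. Larger gains occur for non-FNE maps, where that paper's guarantees are local. On its larger optimal transport (OT) instances even the local theory is unavailable, because the dual solutions are not unique.

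This raises the question of whether the eigenvalue calculation can be trusted *globally* when $T$ is not nonexpansive. We show that it can for both gradient maps, and for every fixed way of composing and averaging their evaluations (Theorem 1). In particular, PAPF with $\alpha>\frac12$ lowers the worst-case complexity of the projected gradient method from order $\kappa^2$ to order $\kappa$, using $T$ only as a black box.

**Related work.** The filter $\alpha I+(1-\alpha)T^n$ is the Lookahead method (Zhang et al., 2019), brought to games by Chavdarova et al. (2021). Ha & Kim (2022) analyze it locally and on bilinear games. Pethick et al. (2023) prove global convergence for $n=2$ without constraints, even for some nonmonotone operators; with constraints they replace $T$ by an extragradient-type map. Sanyal et al. (2026) state the threshold $\alpha>1/n$ for unprojected steps. They assume normal Jacobians and represent a Lookahead step by a polynomial in a single matrix. The value of that threshold is therefore not new. We know of no earlier proof of its sufficiency with constraints, and of no criterion for general filters.

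The standard convergent methods alter the gradient step itself (Korpelevich, 1976; Popov, 1980; Chambolle & Pock, 2011). So do golden-ratio methods, which average the proximal center (Malitsky, 2020). The closest of these, by Chang & Yang (2021), relaxes one block of the Arrow–Hurwicz map. Unfiltered Arrow–Hurwicz iterates need not converge (He et al., 2022), although gap bounds for that method appear in Nan et al. (2025) and Tyurin et al. (2026).

Our energies are related to the regularized gap function of Fukushima (1992). Combining subgradient inequalities across iterations follows Zames & Falb (1968) and Lessard et al. (2016). Averaging affine minorants comes from bundle methods (Kiwiel, 1983).

### 1.1 Contributions

1. **Sharp global criterion.** A filter is uniformly stable on all instances iff it is uniformly stable on planar bilinear games, and one inequality between two moments decides this (Theorem 1).
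2. **Optimal complexity orders.** Every stable filter has an $O(1/N)$ ergodic gap and a linear rate $1-\Omega(1/\kappa)$ under strong monotonicity (Theorem 2).
3. **Explicit and exact stepsizes.** We give explicit ranges for PAPF (Theorem 3). For Krasnosel'skiĭ–Mann (KM) relaxation of Arrow–Hurwicz with $\beta\ge\frac12$, the global and linear stability ranges coincide (Theorem 4).
4. **Optimal transport.** PAPF converges globally and linearly at the stepsizes used by Anonymous (2027) whenever $\alpha>\frac1{12}$ (Corollary 2).

## 2 PRELIMINARIES AND THE FILTERED ITERATION

**Assumption 1 (Monotone problem).** The function $f:\mathbb R^d\to(-\infty,\infty]$ is proper, closed and convex. The map $B:\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz and $\mu$-strongly monotone, where $\mu=0$ is allowed. The set $Z=\{z:0\in\partial f(z)+Bz\}$ is nonempty.

**Two base maps.** For a stepsize $\gamma>0$ put $h=\gamma L$. The *forward–backward* map is
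$$Tz=\operatorname{prox}_{\gamma f}(z-\gamma Bz).\tag{FB}$$
For a saddle problem, $z=(x,y)$, $f(z)=f_1(x)+f_2(y)$ and $B=(\nabla_x\phi,-\nabla_y\phi)$ with $\phi$ convex–concave. The *alternating* map $T(x,y)=(x',y')$ is
$$y'=\operatorname{prox}_{\gamma f_2}\big(y+\gamma\nabla_y\phi(x,y)\big),\qquad x'=\operatorname{prox}_{\gamma f_1}\big(x-\gamma\nabla_x\phi(x,y')\big).\tag{ALT}$$
Both maps have fixed-point set $Z$. Set $\nu=1$ for (FB) and $\nu=0$ for (ALT), and let $c=(1+\nu)/2$.

For $\phi=\langle Kx,y\rangle$, (ALT) is the Arrow–Hurwicz map. Separate stepsizes $\tau,\sigma$ reduce to a common one by rescaling $x$ and $y$, with $h^2=\tau\sigma\|K\|^2$.

**Filters.** A *filter* with $n\ge1$ calls is given by probability vectors $(P_{ij})_{0\le j<i}$ for $1\le i\le n+1$. It defines a map $\mathsf S$ by
$$w_0=z,\qquad q_i=\sum_{j<i}P_{ij}w_j,\qquad w_i=Tq_i\ \ (i\le n),\qquad \mathsf Sz=q_{n+1},\tag{1}$$
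and we iterate $z^{k+1}=\mathsf Sz^k$. This covers all convex combinations $\sum_ja_jT^j$, Ishikawa schemes and nested Lookahead.

Consider the Markov chain that starts at $n+1$, moves according to $P$ and stops at $0$. Let $b_i$ be the probability that it visits $i$. We assume $b_i>0$, since other calls do not affect the output. Let $J$ count the visited states in $\{1,\dots,n\}$, and put $m=\mathbb EJ=\sum_{i=1}^nb_i$. For linear $T$ we have $\mathsf S=p(T)$ with $p(\lambda)=\mathbb E\lambda^J$. For $\sum_ja_jT^j$, the law of $J$ is $(a_j)$.

**Stability.** The iteration is *$C$-stable* if, for all $z^0\in\mathbb R^d$ and $z^\star\in Z$,
$$\sup_k\|z^k-z^\star\|^2+\sum_{k\ge0}\|z^k-Tz^k\|^2\le C\|z^0-z^\star\|^2.\tag{2}$$
It is *stable* if this holds for some $C$. This is the estimate that KM theory provides for averaged maps.

**Proposition 1 (Consequences of stability).** *A stable iteration converges from every $z^0$ to a point of $Z$. If $T$ is piecewise affine, the convergence is R-linear.*

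## 3 GLOBAL RATE ANALYSIS

On the planar game $f=0$, $\phi=Lxy$, the eigenvalues of $T$ satisfy $|1-\lambda|=h$ and $\log\lambda=\pm ih+\nu h^2/2+O(h^3)$ for small $h$. Since $\log p(e^s)=ms+\frac12s^2\operatorname{Var}J+O(s^3)$,
$$|p(\lambda)|^2=1-(\operatorname{Var}J-\nu\,\mathbb EJ)\,h^2+O(h^3).\tag{3}$$
The mean measures the expansion accumulated by the calls, and the variance measures the cancellation between their phases.

### 3.1 When does a filter stabilize $T$?

**Theorem 1 (Necessary and sufficient condition for global stability).** *Fix a filter and one of the two base maps. The following are equivalent:*

*(i) $\operatorname{Var}J>\nu\,\mathbb EJ$.*

*(ii) There are $h_0,C>0$, depending only on the filter, such that the iteration is $C$-stable on every instance, in every dimension, whenever $\gamma L\le h_0$.*

*(iii) Statement (ii) holds for the planar games $f=0$, $\phi=Lxy$.*

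*If $\operatorname{Var}J<\nu\,\mathbb EJ$, the planar iteration diverges for all sufficiently small $h>0$.*

*Proof sketch (full proof in Appendix A).* Each call has a residual $r_i=q_i-w_i$ and produces a subgradient $g_i\in\partial f(w_i)$. Two terms separate the nonlinear energy balance from (3).

The first is the work $\langle g_i,r_i\rangle$ done by the constraint. It need not be $O(\|r_i\|^2)$, but it telescopes once an affine minorant of $f$ is subtracted from the energy.

The second arises because the $r_i$ within a step differ, so the damping need not be $\operatorname{Var}J$ times a squared residual. A rigidity lemma shows that they agree up to a small relative error and another telescoping term. The remaining balance is the one in (3).

**Corollary 1 (Lookahead and PAPF).** *Let $\mathsf S=\alpha I+(1-\alpha)T^n$ with $\alpha\in[0,1)$. There is $h_0>0$ such that the iteration converges from every start on every instance with $h\le h_0$ if and only if $\alpha>1/n$ for (FB), and if and only if $\alpha>0$ for (ALT).*

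Thus two is the smallest degree that repairs the projected gradient method, and PAPF does so exactly when $\alpha>\frac12$.

### 3.2 Rates

Define $\operatorname{Gap}(z,u)=f(z)-f(u)+G_u(z)$, where
$$G_u(z)=\langle Bu,z-u\rangle+\tfrac\mu2\|z-u\|^2\ \text{ for (FB)},\qquad G_u(x,y)=\phi(x,u_2)-\phi(u_1,y)\ \text{ for (ALT)}.$$
These give the Minty gap (take $\mu=0$) and the duality gap. Let $\bar z^N$ be the average of $\frac1m\sum_ib_i(cq_i+(1-c)w_i)$ over the first $N$ steps.

**Theorem 2 (Global rates).** *If $\operatorname{Var}J>\nu\,\mathbb EJ$, there are $h_0,C>0$ depending only on the filter such that, for $\gamma L\le h_0$ and $z^\star\in Z$,*
$$\|z^k-z^\star\|^2\le C\,(1-\gamma\mu/C)^k\,\|z^0-z^\star\|^2.$$
*Moreover, for all $z^0,u\in\operatorname{dom}f$,*
$$\operatorname{Gap}(\bar z^N,u)\le\frac CN\Big(\frac{\|z^0-u\|^2+\|z^0-z^\star\|^2}{\gamma}+\operatorname{Gap}(z^0,z^\star)\Big).$$

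With $\gamma=h_0/L$ and $\kappa=L/\mu$, the costs are $O(\kappa\log(1/\varepsilon))$ and $O(1/\varepsilon)$ calls. These orders are optimal for first-order methods (Azizian et al., 2020; Ouyang & Xu, 2021).

For comparison, let $f=0$ and let $B$ be multiplication by $\mu+i\sqrt{L^2-\mu^2}$ on $\mathbb C\cong\mathbb R^2$. The factor of (FB) is then at least $\sqrt{1-\kappa^{-2}}$ for every $\gamma$. So filtering improves the worst-case equal-cost complexity by a factor of order $\kappa$.

### 3.3 What firm nonexpansiveness allows

Theorem 1 cannot be deduced from the firm nonexpansiveness of the proximal map.

**Proposition 2 (No filter works for general resolvents).** *Replace $\partial f$ in (FB) by a maximally monotone operator. For every filter and every $h>0$ there is a linear planar instance on which the iteration diverges.*

*Proof.* Take $\gamma=1$. Let $B$ and the new operator be multiplication by $-ih$ and $i(h-\epsilon)$. Then $T$ is multiplication by $\lambda=(1+ih)/(1+i(h-\epsilon))$, and $|p(\lambda)|^2=1+2m\epsilon h/(1+h^2)+O(\epsilon^2)>1$ for small $\epsilon>0$. □

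## 4 EXPLICIT STEPSIZES

### 4.1 PAPF

**Theorem 3 (Stepsizes for PAPF).** *Let $\alpha\in(0,1)$. The iteration of $\mathsf S_\alpha$ is stable in each of the following cases:*

*(a) $T$ is (FB), $\alpha>\frac12$, and $\gamma L\le\frac1{10}\sqrt{2\alpha-1}$.*

*(b) $T$ is the Arrow–Hurwicz map and $\tau\sigma\|K\|^2<16\alpha/(1+4\alpha)$.*

The bound in (a) has the correct order as $\alpha\downarrow\frac12$, because the planar game requires $h^2<2(2\alpha-1)/(1-\alpha)$.

### 4.2 Relaxed KM

**Theorem 4 (Exact threshold).** *Let $T$ be the Arrow–Hurwicz map and let $\beta\in[\frac12,1)$. If*
$$\tau\sigma\|K\|^2<\frac4{1-\beta^2},$$
*then the iteration of $\beta I+(1-\beta)T$ is stable for all $f_1,f_2$ satisfying Assumption 1. Otherwise it fails to converge for $f_1=f_2=0$ and some $z^0$.*

### 4.3 PDHG for optimal transport

Let $f_1(X)=\langle C_0,X\rangle+\frac\epsilon2\|X\|_F^2$ for $X\ge0$, and $+\infty$ otherwise, with $\epsilon\ge0$. Let $KX=c_r$ be feasible marginal constraints and put $f_2(y)=\langle c_r,y\rangle$. Then (ALT) is the no-extrapolation PDHG map of Anonymous (2027). It is piecewise affine, and $Z\neq\emptyset$ by quadratic programming duality. Theorem 3(b) and Proposition 1 give the following.

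**Corollary 2 (Global linear convergence for OT).** *If $\tau\sigma\|K\|^2\le1$ and $\frac1{12}<\alpha<1$, then PAPF converges R-linearly from every starting point to a primal–dual solution.*

Strict complementarity, unique duals and regularization are all unnecessary. The corollary covers the two $50\times50$ experiments of that paper ($\alpha=0.15$ and $0.27$), which its local theory excludes. It does not cover the warm-start run with $\alpha=0.058$.

## 5 CONCLUSION

For the two basic gradient maps, a phase calculation in the plane decides the global stability of every averaging filter at small stepsizes. The filters that pass reach the complexity orders of extragradient methods while leaving the base map unchanged.

**Limitations.** For a general filter, the proof gives a small and unoptimized $h_0$. For (FB) with $\operatorname{Var}J=\mathbb EJ$, uniform stability fails, but we do not decide mere convergence outside the family of Corollary 1. On general monotone problems we prove convergence of the last iterate without a rate. We make no claim of a practical advantage over extrapolated methods.

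## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been machine-checked, and no numerical experiments were run.

## REFERENCES

Anonymous. PAPF: Phase-aware polynomial filtering for fixed-point acceleration. arXiv:2612.41684, 2027.

W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.

A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.*, 40, 2011.

X. Chang and J. Yang. A golden ratio primal–dual algorithm for structured convex optimization. *J. Sci. Comput.*, 87, 2021.

T. Chavdarova, M. Pagliardini, S. Stich, F. Fleuret, and M. Jaggi. Taming GANs with Lookahead-Minmax. *ICLR*, 2021.

M. Fukushima. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. *Math. Program.*, 53, 1992.

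J. Ha and G. Kim. On convergence of Lookahead in smooth games. *AISTATS*, 2022.

B. He, S. Xu, and X. Yuan. On convergence of the Arrow–Hurwicz method for saddle point problems. *J. Math. Imaging Vis.*, 64, 2022.

K. Kiwiel. An aggregate subgradient method for nonsmooth convex minimization. *Math. Program.*, 27, 1983.

G. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Mat. Metody*, 12, 1976.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26, 2016.

Y. Malitsky. Golden ratio algorithms for variational inequalities. *Math. Program.*, 184, 2020.

T. Nan, S. Das Gupta, G. Iyengar, and C. Kroer. On the $O(1/T)$ convergence of alternating gradient descent-ascent in bilinear games. arXiv:2510.03855, 2025.

Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 185, 2021.

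T. Pethick, W. Xie, and V. Cevher. Stable nonconvex-nonconcave training via linear interpolation. *NeurIPS*, 2023.

L. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. *Math. Notes*, 28, 1980.

S. Robinson. Some continuity properties of polyhedral multifunctions. *Math. Program. Study*, 14, 1981.

A. Sanyal, B. Sidahmed, R. Burkholz, and T. Chavdarova. Frequency-based hyperparameter selection in games. arXiv:2601.18409, 2026.

A. Tyurin, Q. Pham, V. Khrulkov, and I. Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.

G. Zames and P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 6, 1968.

M. Zhang, J. Lucas, G. Hinton, and J. Ba. Lookahead optimizer: $k$ steps forward, 1 step back. *NeurIPS*, 2019.

## A PROOFS OF MAIN RESULTS

**Proof of Proposition 1.** By (2), the iterates are bounded and their residuals vanish, so they have a cluster point $z^\infty\in Z$. Applying (2) from iterates close to $z^\infty$ gives convergence.

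If $T$ is piecewise affine, there is $H$ with $\operatorname{dist}(z,Z)\le H\|z-Tz\|$ whenever the residual is small enough (Robinson, 1981). For large $k$, the tails $\Sigma_k=\sum_{j\ge k}\|z^j-Tz^j\|^2$ therefore satisfy
$$\Sigma_k\le C\operatorname{dist}(z^k,Z)^2\le CH^2(\Sigma_k-\Sigma_{k+1}).$$
Hence $\Sigma_k$ and $\operatorname{dist}(z^k,Z)$ decay geometrically. Finally, (2) gives $\|z^k-z^\infty\|\le(1+\sqrt C)\operatorname{dist}(z^k,Z)$. □

**Normalization.** In all remaining proofs we absorb $\gamma$ into $f$, $B$, $\phi$ and $\mu$, so that $B$ is $h$-Lipschitz. We translate the given $z^\star$ to $0$ and move the constant $B0$ into $f$ as a linear term, which changes neither $T$ nor the gap. After subtracting a constant from $f$,
$$B0=0,\qquad f(0)=0=\min f,\qquad 0\le f(w)\le\langle g,w\rangle\quad\text{for }g\in\partial f(w).\tag{4}$$
For saddle problems the same holds for $f_1$ and $f_2$ separately.

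### A.1 One filtered step

In this appendix $h\le1$, constants in $O(\cdot)$ depend only on the filter, and unmarked sums run over $1\le i\le n$.

Both maps have the form $Tq=\operatorname{prox}_f(q-e(q))$. For (FB), $e=B$. For (ALT), $e(x,y)=(\nabla_x\phi(x,y'),-\nabla_y\phi(x,y))$, where $y'$ is a $2$-Lipschitz function of $(x,y)$. In both cases $e$ is $3h$-Lipschitz and $e(0)=0$.

For a step from $z$, put
$$r_i=q_i-w_i,\qquad e_i=e(q_i),\qquad g_i=r_i-e_i\in\partial f(w_i),\qquad \ell_i=f(w_i)+\langle g_i,z-w_i\rangle.$$
A superscript $+$ denotes the same quantity for the step from $z^+=\mathsf Sz$. Let $\delta=z-z^+$ and $\bar r=\delta/m$, and define
$$R^2=\sum b_i\|r_i\|^2,\qquad D^2=\sum b_i\|r_i-\bar r\|^2,\qquad\Delta^2=\sum b_i\|r_i^+-r_i\|^2.$$
The maps $z\mapsto q_i,w_i$ are $O(1)$-Lipschitz. Hence all points of these two steps lie within $O(R)$ of $z$, and their values of $e$ differ by $O(hR)$.

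Since $b_j=\sum_{i=j+1}^{n+1}b_iP_{ij}$ and $b_0=b_{n+1}=1$, every function $\psi$ that is finite at the points of the step satisfies
$$\sum b_i[\psi(q_i)-\psi(w_i)]=\psi(z)-\psi(z^+)-\sum_{i=1}^{n+1}b_i\Big[\sum_{j<i}P_{ij}\psi(w_j)-\psi(q_i)\Big].\tag{5}$$
Linear $\psi$ gives $\delta=\sum b_ir_i$, so $R^2=D^2+m\|\bar r\|^2$. Taking $\psi=\frac12\|\cdot-u\|^2$ gives
$$2\sum b_i\langle r_i,w_i-u\rangle=\|z-u\|^2-\|z^+-u\|^2-R^2-V(r),\tag{6}$$
where $V(r)=\sum_{i=1}^{n+1}b_i\sum_{j<i}P_{ij}\|w_j-q_i\|^2$ is a nonnegative quadratic form in $(r_1,\dots,r_n)$. These identities are algebraic. They hold for arbitrary $z$ and $r_i$ if $w_i=Tq_i$ in (1) is replaced by $w_i=q_i-r_i$.

Let $J_i$ count the states in $\{1,\dots,n\}$ visited by the chain started at $i$, and put $t_i=\mathbb EJ_i$. If all residuals equal $\bar r$, then $w_i=z-t_i\bar r$. Conditioning on the first jump gives
$$\operatorname{Var}J_i=\sum_{j<i}P_{ij}\operatorname{Var}J_j+\operatorname{Var}_{j\sim P_{i\cdot}}(t_j).$$
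Summing over $1\le i\le n+1$ with weights $b_i$ yields $V(\bar r,\dots,\bar r)=\|\bar r\|^2\operatorname{Var}J$. Consequently
$$V(r)=\frac{\operatorname{Var}J}{m}R^2+O(DR).\tag{7}$$

**Lemma 1 (The constraint work telescopes).** *We have $\ell_i-\ell_j=O(R^2)$ and*
$$\langle g_i,\delta\rangle=\ell_i-\ell_i^++O(\Delta R+hR^2).\tag{8}$$

*Proof.* Let $g\in\partial f(w)$ and $g'\in\partial f(w')$. The difference of the corresponding affine minorants has slope $g-g'$, is nonnegative at $w$, and is nonpositive at $w'$. Its absolute value at a point $\zeta$ is therefore at most $\|g-g'\|\max(\|\zeta-w\|,\|\zeta-w'\|)$.

Apply this at $\zeta=z$ to $g_i,g_j$, which differ by $O(R)$. Then apply it at $\zeta=z^+$ to $g_i,g_i^+$, which differ by $O(\Delta+hR)$. □

**Lemma 2 (Rigidity).** *For every $\varepsilon\in(0,1)$ there are $h_\varepsilon,C_\varepsilon>0$, depending only on $\varepsilon$ and the filter, such that for $h\le h_\varepsilon$ some function $\Psi$ of $z$ satisfies*
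$$R^2/\varepsilon\le\Psi\le C_\varepsilon R^2,\qquad (D+\Delta)R\le\varepsilon R^2+\Psi-\Psi^+.$$

*Proof. Step 1 (between steps).* Monotonicity of $\partial f$ gives $\langle r_i^+-r_i,w_i^+-w_i\rangle\ge-O(hR^2)$. Applying (6) with $u=0$ to the difference of the two steps, we obtain
$$\Delta^2\le\|\delta\|^2-\|\delta^+\|^2+O(hR^2).\tag{9}$$

*Step 2 (within a step).* Put $\xi_i=r_i-\bar r$, so that $\sum b_i\xi_i=0$. By monotonicity again,
$$\sum b_i\langle\xi_i,w_i\rangle=\frac1{2m}\sum_{i,j=1}^nb_ib_j\langle r_i-r_j,w_i-w_j\rangle\ge-O(hR^2).$$
By linearity, $w_i=z-t_i\bar r+\hat w_i$, where the $\hat w_i$ are generated from the initial point $0$ and the residuals $\xi_i$. That step has output $0$, so (6) gives $2\sum b_i\langle\xi_i,\hat w_i\rangle\le-D^2$.

Set $\bar t=\frac1m\sum b_it_i$ and $\omega_i=2b_i(\bar t-t_i)/m$, so that $\sum\omega_i=0$. Combining the last two inequalities gives
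$$D^2\le-2\sum b_it_i\langle\xi_i,\bar r\rangle+O(hR^2)=\sum\omega_i\langle r_i,\delta\rangle+O(hR^2).\tag{10}$$
In particular $R^2\le O(R\|\delta\|+hR^2)$, so $R=O(\|\delta\|)$ for small $h$.

Because $\sum\omega_i=0$, replacing $r_i$ by $g_i$ in (10) costs $O(hR^2)$. By Lemma 1, the function $\Theta=\sum\omega_i\ell_i$ is $O(R^2)$ and
$$D^2\le\Theta-\Theta^++O(\Delta R+hR^2).\tag{11}$$

*Step 3 (combination).* Use $DR\le\frac\varepsilon4R^2+D^2/\varepsilon$ and (11). For a constant $A$ depending on $\varepsilon$ and the filter,
$$(D+\Delta)R\le\tfrac\varepsilon4R^2+(\Theta-\Theta^+)/\varepsilon+A\Delta R+AhR^2.$$
Choose $\Lambda\ge A^2/\varepsilon$ so large that $\Psi=\Theta/\varepsilon+\Lambda\|\delta\|^2\ge R^2/\varepsilon$. The upper bound on $\Psi$ follows from $\|\delta\|^2\le mR^2$. Now use $A\Delta R\le\frac\varepsilon4R^2+\Lambda\Delta^2$ and (9). The remaining error is $(A+O(\Lambda))hR^2$, which is at most $\frac\varepsilon2R^2$ for small $h$. □

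**Lemma 3 (Coupling inequality).** *For every $u$ there is a function $\chi_u$ with $h$-Lipschitz gradient and $|\chi_u(z)|\le\frac h2\|z-u\|^2$ such that, for $w=Tq$ and $r=q-w$,*
$$\langle e(q),w+cr-u\rangle\ge cG_u(q)+(1-c)G_u(w)+\chi_u(w)-\chi_u(q)-\tfrac h4\|r\|^2.$$

*Proof.* For (FB) take $\chi_u=0$ and use strong monotonicity.

For (ALT) write $q=(x,y)$, $w=(x',y')$ and $e(q)=(e_x,e_y)$. Convexity, concavity and the Lipschitz bound give
$$\begin{aligned}
\langle e_x,x-u_1\rangle&\ge\phi(x,y')-\phi(u_1,y'),\\
\langle e_x,x'-u_1\rangle&\ge\phi(x',y')-\phi(u_1,y')-\tfrac h2\|x-x'\|^2,\\
\langle e_y,y-u_2\rangle&\ge\phi(x,u_2)-\phi(x,y),\\
\langle e_y,y'-u_2\rangle&\ge\phi(x,u_2)-\phi(x,y')-\tfrac h2\|y-y'\|^2.
\end{aligned}$$
Half their sum is the claim, with
$$\chi_u(x,y)=\tfrac12[\phi(x,y)-\phi(x,u_2)-\phi(u_1,y)+\phi(u_1,u_2)].$$
This function has an $h$-Lipschitz gradient, and both it and its gradient vanish at $u$. □

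### A.2 Proofs of Theorems 1 and 2

**The energy inequality.** Assume (i), and put $\varkappa=(\operatorname{Var}J-\nu m)/(2m)>0$. For $u\in\operatorname{dom}f$, the subgradient inequality for $g_i=r_i-e_i$ reads
$$f(w_i)-f(u)+\langle e_i,w_i+cr_i-u\rangle\le\langle r_i,w_i-u\rangle+c\langle e_i,r_i\rangle.\tag{12}$$
Since $\langle r_1,\delta\rangle=R^2+O(DR)$, Lemma 1 gives
$$\sum b_i\langle e_i,r_i\rangle=\langle r_1-g_1,\delta\rangle+O(hR^2)=R^2-\ell_1+\ell_1^++O\big((D+\Delta)R+hR^2\big).$$
By (5) and the Lipschitz gradient of $\chi_u$,
$$\sum b_i[\chi_u(w_i)-\chi_u(q_i)]\ge\chi_u(z^+)-\chi_u(z)-\tfrac h2V(r).$$

Sum (12) with weights $b_i$, and insert these two estimates together with (6), (7) and Lemma 3. The coefficient of $R^2$ on the right is
$$c-\frac12-\frac{\operatorname{Var}J}{2m}=-\varkappa.$$
The error is at most $C_1((D+\Delta)R+hR^2)$, where $C_1\ge1$ depends only on the filter. Apply Lemma 2 with $C_1(\varepsilon+h)\le\varkappa/2$, and define
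$$E_u(z)=\tfrac12\|z-u\|^2+\chi_u(z)-c\ell_1+C_1\Psi.$$
We obtain
$$\sum b_i\big[f(w_i)-f(u)+cG_u(q_i)+(1-c)G_u(w_i)\big]+\tfrac\varkappa2R^2\le E_u(z)-E_u(z^+).\tag{13}$$

**(i) ⇒ (ii), and the linear rate.** Take $u=0$ and recall that $q_1=z$. By (4),
$$\langle g_1,r_1\rangle\le\ell_1\le\langle g_1,z\rangle.$$
Also $\|g_1\|\le\|r_1\|+3h\|z\|$ and $R=O(\|z\|)$. Hence $|\ell_1|=O(R\|z\|+h\|z\|^2)$. Since $\Psi\ge R^2/\varepsilon$, choosing first $\varepsilon$ and then $h_0$ small enough gives
$$\tfrac14\|z\|^2\le E_0(z)\le C_2\|z\|^2,$$
with $C_2$ depending only on the filter.

For both maps, $f\ge0$ and $G_0\ge\frac\mu2\|\cdot\|^2$. So (13) implies
$$E_0(z^+)\le E_0(z)-\tfrac{\varkappa b_1}2\|z-Tz\|^2-\tfrac{cb_1\mu}2\|z\|^2.$$
This proves (2) and the first bound of Theorem 2.

**The gap bound.** If $z^0\in\operatorname{dom}f$, then all later points lie in $\operatorname{dom}f$. By (5) and Jensen's inequality,
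$$\sum b_i[f(q_i)-f(w_i)]\le f(z)-f(z^+).$$
Add $c$ times this inequality to (13), sum over $N$ steps, and use the convexity of $\operatorname{Gap}(\cdot,u)$:
$$mN\operatorname{Gap}(\bar z^N,u)\le(E_u+cf)(z^0)-(E_u+cf)(z^N).$$
We have $E_u+cf\ge0$, because $\ell_1\le f(z)$ and $h\le1$. We also have $(E_u+cf)(z^0)\le\|z^0-u\|^2+O(\|z^0\|^2)+f(z^0)$ and $f(z^0)\le\operatorname{Gap}(z^0,0)$. Restoring $\gamma$ completes the proof of Theorem 2.

**(ii) ⇒ (iii) ⇒ (i).** The first implication is immediate. On the planar game the iteration is linear, so the bound on the sum in (2) extends to complex initial vectors. Applied to an eigenvector, it gives $|p(\lambda)|<1$ and $h^2\le C(1-|p(\lambda)|^2)$. Letting $h\to0$ in (3) yields $\operatorname{Var}J-\nu m\ge1/C$. The last assertion of Theorem 1 also follows from (3). □

**Proof of Corollary 1.** Here $\mathbb EJ=n(1-\alpha)$ and $\operatorname{Var}J=n^2\alpha(1-\alpha)$, so only the equality cases remain. For (ALT) with $\alpha=0$, the planar map has determinant $1$ and nonreal eigenvalues for $h<2$, so $|p(\lambda)|=1$. For (FB) with $\alpha=1/n$ and $n\ge2$, binomial expansion gives
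$$|p(1+ih)|^2=1+\tfrac1{12}(n-1)^2(n+1)h^4+O(h^6),$$
which exceeds $1$ for small $h$. □

## B PROOFS OF THE STEPSIZE BOUNDS

### B.1 Proof of Theorem 3

We carry an affine function $\ell\le f$ along with each point, starting from $\ell=0$. A call sends $(q,\ell)$ to $(w,\ell')$, where $w=Tq$ and $\ell'$ is the minorant at $w$ produced by that call. Thus
$$\ell'(w)=f(w)\ge\ell(w).\tag{14}$$
Averaging acts on both components. Write $w_1=Tz$, $w_2=Tw_1$, $r_1=z-w_1$, $r_2=w_1-w_2$, $s=r_1+r_2$ and $\bar\alpha=1-\alpha$.

**Part (a).** For a pair $(z,\ell)$ put
$$v=\nabla\ell+Bz,\qquad F=\tfrac12\|z\|^2-\ell(z),\qquad E=F+\|v\|^2.$$
Since $\ell(0)\le0$ and $\langle Bz,z\rangle\ge0$, we have $\ell(z)\le\langle v,z\rangle$, and so $E\ge\frac14\|z\|^2$. Initially $E\le\|z^0\|^2$.

For a call from $(q,\ell)$ with residual $r$, (4) gives $0\le\langle r-Bq,w\rangle\le\langle r,w\rangle+\langle Bq,r\rangle$. With (14), this yields $F'\le F+\langle v,r\rangle-\frac12\|r\|^2$.

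Let $\epsilon_1=Bw_1-Bz$ and $\epsilon_0=(Bz^+-Bz)/\bar\alpha$. Two calls followed by averaging give
$$\frac{F^+-F}{\bar\alpha}\le\langle v,r_1\rangle+\langle r_1+\epsilon_1,r_2\rangle-\tfrac12\|r_1\|^2-\tfrac12\|r_2\|^2-\tfrac\alpha2\|s\|^2+\alpha\langle v-r_2+\epsilon_1,s\rangle,$$
and $v^+=\alpha v+\bar\alpha(r_2+\epsilon_0-\epsilon_1)$. Substitute $\theta=2\alpha-1$, $a=v-r_1$, $b=v-r_2$ and $\zeta=(s-b)/2$:
$$\begin{aligned}\frac{E^+-E}{\bar\alpha}\le{}&-\theta\|\zeta\|^2-\tfrac34\|a\|^2-\tfrac{1+\alpha}2\|b\|^2\\&+\langle\epsilon_1,\theta r_1-\bar\alpha a-(3\alpha-1)b\rangle+\langle\epsilon_0,s+a+\theta b\rangle+\bar\alpha\|\epsilon_0-\epsilon_1\|^2.\end{aligned}$$

Monotonicity gives $\langle\epsilon_1,r_1\rangle\le0$ and $\langle\epsilon_0,s\rangle\le0$. The Lipschitz bound gives $\|\epsilon_1\|\le h\|r_1\|$ and $\|\epsilon_0\|\le h\|s\|$. Put $\eta^2=\|a\|^2+\|b\|^2$. Since $r_1=\zeta+b-a/2$, we have $\|r_1\|\le\|\zeta\|+\frac98\eta$, and also $\|s\|\le2\|\zeta\|+\eta$. The second line is therefore at most
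$$2h\|r_1\|\eta+\tfrac32h\|s\|\eta+\tfrac12h^2(\|r_1\|+\|s\|)^2\le h(5\|\zeta\|\eta+4\eta^2)+h^2(9\|\zeta\|^2+5\eta^2).$$
For $h\le\sqrt\theta/10$ we have $5h\|\zeta\|\eta\le\frac12\theta\|\zeta\|^2+\frac18\eta^2$, so this bound is at most $0.6(\theta\|\zeta\|^2+\eta^2)$. Thus
$$E-E^+\ge0.15\,\bar\alpha\,(\theta\|\zeta\|^2+\eta^2).$$
The right side dominates a positive multiple of $\|r_1\|^2$, which proves (2).

**Part (b).** Let $M=\left[\begin{smallmatrix}I&K^\top/2\\K/2&I\end{smallmatrix}\right]$. An Arrow–Hurwicz call with $r=q-w$ produces the subgradient
$$Mr-\tfrac12B(q+w)\in\partial f(w).\tag{15}$$
Since $h<2$, $M$ is positive definite. In this part all norms, inner products and gradients refer to $M$. The subgradient becomes $g=r-W(q+w)$, where $W=\frac12M^{-1}B$ is skew-adjoint.

On the plane belonging to a singular value $\varsigma$ of $K$, the operator $W$ has determinant $\varsigma^2/(4-\varsigma^2)$. Hence $\|W\|^2=h^2/(4-h^2)<4\alpha$.

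For a pair $(z,\ell)$ put
$$v=\nabla\ell+2Wz,\qquad E=2\|z\|^2-2\ell(z)+\|v\|^2.$$
Again $\ell(z)\le\langle v,z\rangle$, so $E\ge\|z\|^2$. Initially $E\le18\|z^0\|^2$.

For a call from $(q,\ell)$, (4) and (14) give
$$0\le\|q\|^2-\|w\|^2-\|r\|^2+2\langle Wq,r\rangle,\qquad 2\langle Wq,r\rangle\le\ell'(w)-\ell(q)+\langle v,r\rangle.$$
The new pair has $v'=(I-W)r$, so $\|v'\|^2=\|r\|^2+\|Wr\|^2$. Therefore
$$E-E'\ge\|v-r\|^2-\|Wr\|^2.$$

Let $v_0,v_1,v_2$ belong to $z,w_1,w_2$. The function $E$ is quadratic in $(z,\ell)$. Since $\langle Ws,s\rangle=0$, its quadratic part takes the value $\|s\|^2+\|s-v_0+v_2\|^2$ on the difference of the two averaged pairs. It follows that
$$\frac{E-E^+}{\bar\alpha}\ge\big(\|v_1-r_2\|^2+\alpha\|s\|^2\big)+\big(\|v_0-r_1\|^2+\alpha\|s-v_0+v_2\|^2\big)-\|Wr_1\|^2-\|Wr_2\|^2.$$
Apply $\|a\|^2+\alpha\|b\|^2\ge\frac\alpha{1+\alpha}\|a+b\|^2$ to each bracket. The two sums $a+b$ are $(2I-W)r_1$ and $(2I-W)r_2$. Hence
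$$E-E^+\ge\frac{1-\alpha}{1+\alpha}\big(4\alpha-\|W\|^2\big)\big(\|r_1\|^2+\|r_2\|^2\big).$$
Equivalence of norms gives (2). □

### B.2 Proof of Theorem 4

Norms are Euclidean again. Put $t=1-\beta\le\frac12$, $\theta=1-\beta^2$ and $\pi=1+t\beta$, and assume $\theta h^2<4$. The form $Q(z)=\langle Mz,z\rangle=\|z\|^2+\langle Kx,y\rangle$ may now be indefinite.

Write $w=Tz$ and $r=z-w=(d,a)$. Then $z^+=z-tr$, $w^+-w=\beta r-r^+$, and
$$g=(g_x,g_y)=\big(d-K^\top(y-a),\ a+Kx\big)\in\partial f(w).$$
Let $\ell=f(w)+\langle g,r\rangle$.

*Step 1 (dissipation).* By (15) and the skew-symmetry of $B$,
$$2t\langle g,w\rangle+t\langle g,r\rangle=Q(z)-Q(z^+)-t\beta Q(r).$$
Here $\langle g,w\rangle\ge0$ by (4). Convexity gives $t\langle g,r\rangle\ge\ell-\ell^++\langle g^+-g,r^+\rangle$. Monotonicity of $\partial f_2$ gives $\langle g_y^+-g_y,a^+-\beta a\rangle\le0$. Hence $Q(z)-\ell$ decreases in one step by at least
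$$\mathcal D=t\beta Q(r)+\langle g^+-g,r^+\rangle+\tfrac{1-t^2}{t}\langle g_y^+-g_y,a^+-\beta a\rangle,$$
where $g^+-g=\big(d^+-d+K^\top(a^+-\beta a),\ a^+-a-tKd\big)$.

Define $X=\beta d^+-d$, $Y=\pi a^+-a$ and
$$U(r)=(\tfrac12+t^2)\|d\|^2+\tfrac\theta2\|a\|^2+t\theta\langle Kd,a\rangle.$$
Comparing separately the terms in $(d,d^+)$, the terms in $(a,a^+)$ and the terms containing $K$ gives the identity
$$\begin{aligned}\mathcal D={}&U(r^+)-U(r)+\Big[\tfrac{1+t}{1+\beta}\|X\|^2+\tfrac1{t(1+t)}\|Y\|^2+\langle KX,Y\rangle\Big]\\&+\tfrac{t(\beta-t)}{2(1+\beta)}\|d+d^+\|^2+\tfrac{t^2\beta}{2(1+t)}\|a+a^+\|^2.\end{aligned}$$
The bracket is positive definite because $h^2<4/\theta$. The last two terms are nonnegative because $\beta\ge t$. So $E=Q(z)-\ell+U(r)$ decreases by at least a positive multiple of $\|X\|^2+\|Y\|^2$.

*Step 2 (coercivity).* By (4), $\langle g,r\rangle\le\ell\le\langle g,z\rangle$ and $\langle g_y,y-a\rangle\ge0$. Since $r$ and $g$ are Lipschitz in $z$ and vanish at $0$, the lower bound on $\ell$ gives $E\le C\|z\|^2$. The other two inequalities give
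$$\begin{aligned}E&\ge Q(z)-\langle g,z\rangle-\langle g_y,y-a\rangle+U(r)\\&=\|x-d/2\|^2+\|y-a\|^2+U(r)-\tfrac14\|d\|^2.\end{aligned}$$
The form $U(r)-\frac14\|d\|^2$ is positive definite, since $t^2\theta h^2<4t^2\le\frac12+2t^2$. Thus $E$ dominates a positive multiple of $\|z\|^2+\|r\|^2$.

*Step 3 (residuals).* By Steps 1 and 2, both $\sup_k(\|z^k\|+\|r^k\|)$ and the $\ell^2$ norms of $(X^k)$ and $(Y^k)$ are bounded by a multiple of $\|z^0\|$. The triangle inequality gives, for every $N$,
$$(1-\beta)\|(d^k)_{k<N}\|_{\ell^2}\le\|d^N\|+\|X\|_{\ell^2},\qquad(\pi-1)\|(a^k)_{1\le k\le N}\|_{\ell^2}\le\|a^0\|+\|Y\|_{\ell^2}.$$
This proves (2).

*Sharpness.* Let $f=0$. On the plane of the largest singular value of $K$, the eigenvalues of $T$ satisfy $\lambda+\lambda^{-1}=2-h^2$. If $h^2\ge4/(1-\beta^2)$, one of them is at most $-(1+\beta)/(1-\beta)$. The corresponding filtered eigenvalue $\beta+(1-\beta)\lambda$ is then at most $-1$. □
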